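\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Worst-Client Generalization of DRFLM via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust federated learning trains one model to serve its worst-off client. The main theorem of Wu et al.\ (2022) bounds the generalization gap of this objective for generalized linear models. Its proof has two costly parts: (1) the general Rademacher complexity bound, which is quoted; and (2) a complexity estimate for a class defined by mixtures of empirical covariance matrices.

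We replace both parts by one induction on the sample size. The proof takes less than a page and quotes nothing beyond the inequalities of Cauchy--Schwarz, Jensen and Markov. It gives a stronger bound, with an explicit constant and no heterogeneity term, and it allows Gaussian labels. The printed theorem omits its constant $B$ from the display and leaves the bound on the parameter norm to the surrounding text. We restore both and show that the theorem is false without either.
\end{abstract}

\section{Introduction}
In federated learning (FL), several clients fit a common model to data drawn from different distributions. A standard way to protect every client is to minimize the worst mixture of the local losses \cite{mohri,deng}. Wu et al.\ \cite{wu} combine this objective with local mixup in a method called DRFLM. Their main theoretical result, Theorem~1 of \cite{wu}, bounds the worst-client population loss by the worst-client empirical loss, a confidence term and a heterogeneity term.

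Their proof has two sources of difficulty: (1) \emph{the empirical process machinery} and (2) \emph{the geometry of the hypothesis class}. The first enters through the bound of Bartlett and Mendelson \cite{bm}, which for Lipschitz losses combines the bounded differences inequality, symmetrization and contraction. The second leads to a calculation with pseudo-inverses of covariance mixtures. It also leaves gaps. A bound for a fixed class is applied to a class that depends on the sample, and a supremum over mixtures is moved outside an expectation.

The second difficulty can be avoided. In \cite{wu} both features and parameters lie in the unit ball, where dimension-free uniform convergence is classical \cite{kst,ssbd}, and the confidence term alone is large enough to cover it. Quoting that fact would only move the work into the first difficulty, so we prove it directly. We add an arbitrary linear function to the empirical process and bound the exponential moment of its supremum. Each sample can then be absorbed into the linear function at the cost of a constant factor. No separate concentration theorem or Rademacher complexity is needed.

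Our analysis has three parts. (1) We give examples that fix the meaning of the theorem. (2) We prove the theorem, uniformly in the parameter and without its heterogeneity term (Theorem~\ref{thm:main}). This proof is the contribution of the paper. (3) As a supplement, we recover bounds involving the heterogeneity when only the predictions are bounded (Theorem~\ref{thm:ext}).

\section{Framework}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\Lambda$ for the probability simplex in $\R^N$, $\|\cdot\|$ for the Euclidean norm and $A^\dagger$ for the pseudo-inverse. Client $j\in[N]$ holds $N_j$ independent samples $z_{j,i}=(x_{j,i},y_{j,i})$ from a distribution $P_j$ on $\R^d\times\R$, with $\|x\|\le1$. Set
\[
\hat\Sigma_j=\frac1{N_j}\sum_{i=1}^{N_j}x_{j,i}x_{j,i}^T,\qquad
\Sigma_j=\E\hat\Sigma_j,\qquad
\Sigma_\Lambda=\Big\{\sum_k\lambda_k\hat\Sigma_k:\lambda\in\Lambda\Big\}.
\]
The parameter set is $\W=\{w\in\R^d:\|w\|\le1\}$. All random functions of $w$ below are continuous, so their suprema over fixed sets are measurable.

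\subsection{Objective and Target Inequality}
In a generalized linear model, $y$ given $x$ has density $\exp(y\theta-\mu(\theta))$ with respect to a base measure, where $\theta=x^Tw^*$ and $w^*\in\W$. The loss, population risk and empirical risk are
\[
f(w;z)=\mu(w^Tx)-y\,w^Tx,\qquad F_j(w)=\E_{P_j}f(w;z),\qquad
f_j(w)=\frac1{N_j}\sum_{i=1}^{N_j}f(w;z_{j,i}).
\]
For $r>0$, Wu et al.\ define a hypothesis class and heterogeneity coefficients by
\[
\W_r=\Big\{w:\min_{\Sigma\in\Sigma_\Lambda}w^T\Sigma w\le r\Big\},\qquad
H_j=\E\sup_{\Sigma\in\Sigma_\Lambda}\tr(\Sigma^\dagger\hat\Sigma_j)\in[0,\infty].
\]
Their theorem asserts that, for $L$-Lipschitz $\mu$, there is a constant $B$ such that with probability at least $1-\delta$ the parameters in $\W_r$ satisfy
\begin{equation}\label{eq:target}
\begin{split}
\max_{\lambda\in\Lambda}\sum_j\lambda_jF_j(w)\le{}&\max_{\lambda\in\Lambda}\sum_j\lambda_jf_j(w)\\
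&+\max_{\lambda\in\Lambda}\sum_j\frac{\lambda_j}{\sqrt{N_j}}
\Big(B\sqrt{\log\frac N\delta}+\sum_k rL\sqrt{\frac{H_k}{N_k}}\Big).
\end{split}
\end{equation}
Two points in this statement have to be supplied from its context.
\begin{itemize}
\item The constant $B$ is announced in \cite{wu} but is missing from the display. We put it on the confidence term. This is where the loss bound appears in Lemma~1 of \cite{wu}, and where $B$ appears in the centralized result that the theorem adapts \cite[Corollary~3.1]{zhang}.
\item Parameters range over $\W$. The normalization $\|w\|\le1$ appears just before the theorem and is used again in Appendix~B.1 of \cite{wu}, but the theorem does not repeat it. A bounded parameter set is also a hypothesis of \cite[Corollary~3.1]{zhang}.
\end{itemize}

\section{Theoretical Analysis}
\subsection{Theoretical Motivation}
The following example shows that neither point can be dropped. Its last part concerns the degenerate case of a single client.

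\begin{example}\label{ex}
Let $d=1$, $\mu(s)=\log\cosh(Ls)$ and $w^*=0$, so that $y$ is uniform on $\{-L,L\}$ and independent of $x$. This $\mu$ is smooth and $L$-Lipschitz, with $\mu''>0$. The clients independently draw $n$ samples each from the same distribution.
\begin{enumerate}
\item[(a)] Let $N=2$, $x\equiv1$, $r=1$ and $\delta=1/5$. If \eqref{eq:target} holds with probability $1-\delta$ for every $n$, even just at $w=1$, then $B\ge cL$ for an absolute constant $c>0$. In particular $B$ cannot be omitted.
\item[(b)] Let $N=2$, $n=10$, $L=r=1$, and let $x$ be uniform on $[0,1]$. If $w$ ranges over $\W_r$ with no norm bound, then no finite $B$ works for all small $\delta$.
\item[(c)] Let $N=n=L=1$, $x\equiv1$ and $r=1/4$. Then no finite $B$ works uniformly over $\W_r\cap\W$ for all $\delta$ close to $1$.
\end{enumerate}
\end{example}

The statement to prove is therefore \eqref{eq:target} on a bounded parameter set, with $N/\delta$ bounded away from $1$. We take $N/\delta\ge2$, which is automatic when there are at least two clients.

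\subsection{Generalization Guarantee}\label{sec:guarantee}
We use only the following consequence of the model.

\begin{assumption}\label{as}
The function $\mu$ is $L$-Lipschitz on $[-1,1]$, and there is $G>0$ such that
\[
\E_{P_j}\cosh\big(t(L+|y|)\|x\|\big)\le e^{G^2t^2/2}\qquad\text{for all }t>0,\ j\in[N].
\]
\end{assumption}

Since $\cosh s\le e^{s^2/2}$, any labels with $|y|\le Y$ satisfy this with $G=L+Y$, whether or not they follow the model. The assumption adds nothing to the hypotheses of \cite{wu}. Indeed, if the model holds and $\mu$ is $L$-Lipschitz on $\R$, then
\[
\E[e^{sy}\mid x]=e^{\mu(\theta+s)-\mu(\theta)}\le e^{L|s|}\qquad(s\in\R).
\]
Letting $s\to\pm\infty$ gives $|y|\le L$ almost surely, so $G=2L$ works.

The assumption also covers linear regression, whose loss is unbounded. There $\mu(s)=s^2/2$, $L=1$ and $y=\theta+g$ with $g$ standard normal. We have $L+|y|\le\frac23\cdot3+\frac13\cdot3|g|$, so convexity of $\cosh$ gives $G=3$.

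\begin{theorem}[Worst-Client Generalization Bound]\label{thm:main}
Let Assumption~\ref{as} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
F_j(w)\le f_j(w)+G\sqrt{\frac{8\log(2N/\delta)}{N_j}}\qquad\text{for all }j\in[N],\ w\in\W.
\end{equation}
If $N/\delta\ge2$, then on this event \eqref{eq:target} holds with $B=4G$ for all $r>0$ and all $w\in\W_r\cap\W$, even with the terms containing $H_k$ deleted. Under the hypotheses of \cite{wu}, one may take $B=8L$.
\end{theorem}

The proof, given in Appendices~\ref{app:lemma} and~\ref{app:main}, has two steps.

\medskip\noindent\textbf{Step 1:} Inside the exponential of a supremum, one centered loss can be replaced by a linear function $\pm v^Tw$ without decreasing the expectation.

\medskip\noindent\textbf{Step 2:} We bound the exponential moment, with any linear function $u^Tw$ added, by a multiple of $\cosh\|u\|$. Step~1 removes a sample and changes $u$ to $u\pm v$. On average this costs at most a factor $\cosh\|v\|$, which closes the induction.

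\medskip
By Example~\ref{ex}(a), the value $B=8L$ is optimal up to an absolute factor. The radius $1$ is only a normalization. If $\mu$ is $L$-Lipschitz on $[-\rho,\rho]$, applying the theorem to $\mu(\rho\,\cdot)$ and $\rho y$ covers the ball of radius $\rho$ with $B=4\rho G$. Finally, \eqref{eq:main} holds for every estimator in $\W$. Under this normalization, independence of the dimension is therefore shared by methods that do not use mixup.

\subsection{Guarantee under Bounded Predictions}
The appendix of \cite{wu} aims at a complexity term of order $r\sqrt{H_j/N_j}$, without the additional factor $N_j^{-1/2}$ in \eqref{eq:target}. Such a term is useful when parameters have large norm but predictions stay bounded. Step~1 handles this case too, with help from the bounded differences inequality. Theorem~\ref{thm:main} does not depend on this supplement.

\begin{theorem}[Bounded Predictions]\label{thm:ext}
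Let $\mathcal V\subset\R^d$ be a nonrandom set such that $|w^Tx|\le R$ for all $w\in\mathcal V$ and all $x$ in the support of any client. Suppose that $\mu$ is $L$-Lipschitz on $[-R,R]$ and $|y|\le Y$, and put $G=L+Y$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For all $j$ and all $w\in\mathcal V$, and so in particular on $\mathcal V\cap\W_r$,
\[
F_j(w)-f_j(w)\le\frac{2GR}{\sqrt{N_j}}\Big(\sqrt{H_j}+\sqrt{2\log(N/\delta)}\Big).
\]
\item[(b)] Define $\bar\W_r$ and $\bar H_j$ like $\W_r$ and $H_j$, with every $\hat\Sigma_k$ replaced by $\Sigma_k$. For all $j$ and all $w\in\mathcal V\cap\bar\W_r$,
\[
F_j(w)-f_j(w)\le\frac{2G}{\sqrt{N_j}}\Big(\sqrt{r\bar H_j}+2R\sqrt{\log(N/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

\section{Related Works}
\subsection{Generalization in Robust Federated Learning}
Mohri et al.\ \cite{mohri} prove Rademacher bounds for the worst mixture of clients. Zhang et al.\ \cite{zhang} relate mixup to a covariance constraint and bound the complexity of the resulting class by the rank of the covariance. Wu et al.\ \cite{wu} combine the two approaches, and we know of no later proof of their theorem. The trace computations in our Theorem~\ref{thm:ext} adapt those of \cite{zhang,wu}.

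\subsection{Uniform Convergence for Linear Prediction}
For one client and bounded losses, a bound of the form \eqref{eq:main} is classical \cite{bm,kst}, and we claim no new rate. The shortest earlier proof we know is the textbook one \cite[Chapter~26]{ssbd}; see also \cite[Chapter~9]{bss}. It has four stages: McDiarmid's inequality \cite{mcd}, which rests on a martingale decomposition and Hoeffding's lemma; symmetrization with a second sample; an induction proving contraction in expectation; and a second moment estimate for a Rademacher sum. Unbounded labels require a stronger concentration theorem, such as those of \cite{mz,mp}. Another known route applies symmetrization and contraction to exponential moments; contraction is used in this way in \cite{grs}, for example. It relies on the convex form of the Ledoux--Talagrand theorem \cite[Theorem~4.12]{lt}, whose standard proof distinguishes four cases.

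Our ingredients come from these works. Lemma~\ref{lem}(i) is the exponential case of the two-point inequality behind the Ledoux--Talagrand theorem. The product estimate in its proof is the usual step for contraction in expectation \cite{mz}, \cite[Lemma~26.9]{ssbd}. The midpoint argument in Step~1 is the convexity step of symmetrization. The use of $\cosh\|u\|$ as a potential is due to Pinelis and Sakhanenko \cite{ps}; see also \cite{pinelis}.

The saving lies in how these are combined. One quadratic inequality upgrades the product estimate to exponentials, with no case analysis. The free linear term then lets a single induction deliver the whole tail bound, whereas the textbook induction delivers only the contraction stage.

\section{Conclusion}
The generalization theorem for DRFLM follows from two elementary two-point inequalities and one induction. The proof shows that (1) the heterogeneity term is unnecessary under the original normalization, and (2) the loss need not be bounded. A bound that separates DRFLM from other estimators in the unit ball will have to use more about mixup than membership in $\W_r$ with $r\ge1$, since that class contains the whole ball.

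\appendix
\section*{Appendix}
Appendix~\ref{app:ex} verifies Example~\ref{ex}. Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{app:ext} proves Theorem~\ref{thm:ext}.

\section{Proofs for the Counter-Examples}\label{app:ex}
Call $\max_jF_j(w)-\max_jf_j(w)$ the \emph{gap}, and call the second line of \eqref{eq:target} the \emph{allowance}. Inequality \eqref{eq:target} says that the gap is at most the allowance.

\medskip\noindent(a) Here $H_1=H_2=1$, so the allowance is $B\sqrt{(\log10)/n}+2L/n$. The gap at $w=1$ is $\min(\bar y_1,\bar y_2)$, where $\bar y_j$ is the mean label of client $j$. By the central limit theorem, the failure probability tends to $\Prob(g>B\sqrt{\log10}/L)^2$ with $g$ standard normal. This exceeds $1/5$ when $B/L$ is below an absolute constant.

\medskip\noindent(b) For $\eta\in(0,1)$, consider the event that all twenty features lie in $[\eta/2,\eta]$. Let $\delta=\frac12(\eta/2)^{20}$, which is half its probability. On this event $w=1/\eta$ belongs to $\W_1$ and $f_j(w)\le2$, while
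\[
F_j(w)=\E\log\cosh(x/\eta)\ge\frac1{2\eta}-1.
\]
With $k$ the other client, $H_j\le1+\E[1/\hat\Sigma_k]<\infty$, because $\|\cdot\|^{-2}$ is integrable on $[0,1]^{10}$. For fixed $B$, the allowance is thus $O(\sqrt{\log(1/\eta)})$ as $\eta\to0$, and the gap exceeds it for small $\eta$.

One could also read the expectation in $H_j$ as being over client $j$ only. Then $H_j\le1+4/(3\eta^2)\le4/\eta^2$ on our event. The allowance is at most $0.4/\eta+O(\sqrt{\log(1/\eta)})$, and the conclusion is the same.

\medskip\noindent(c) Let $y$ be the one observed label. The parameter $w=y/2$ lies in $\W_r\cap\W$ and always has gap $1/2$. The allowance $B\sqrt{\log(1/\delta)}+1/4$ is smaller when $\delta$ is close to $1$.\qed

\section{Proofs for the Generalization Guarantees}
\subsection{Two-Point Inequalities}\label{app:lemma}
For a bounded real function $a$ on a nonempty set, write $\Psi(a)=\sup_we^{a(w)}$. As a supremum of convex functionals, $\Psi$ is convex.

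\begin{lemma}\label{lem}
(i) Let $a,\phi,\ell$ be bounded functions with $|\phi(w)|\le|\ell(w)|$ and $|\phi(w)-\phi(w')|\le|\ell(w)-\ell(w')|$ for all $w,w'$. Then
\[
\Psi(a+\phi)+\Psi(a-\phi)\le\Psi(a+\ell)+\Psi(a-\ell).
\]
(ii) For $u,v\in\R^d$, we have $\cosh\|u+v\|+\cosh\|u-v\|\le2\cosh\|u\|\cosh\|v\|$.
\end{lemma}

\begin{proof}
(i) Call the terms on the left $p,q$ and those on the right $P,Q$, named so that $P\ge Q$. The first hypothesis gives $p,q\le\Psi(a+|\ell|)=P$. The second gives
\[
pq=\sup_{w,w'}e^{a(w)+a(w')+\phi(w)-\phi(w')}\le\sup_{w,w'}e^{a(w)+a(w')+|\ell(w)-\ell(w')|}=PQ,
\]
where the last equality holds because $w$ and $w'$ can be exchanged. Hence
\[
0\le(P-p)(P-q)\le P\,(P+Q-p-q),
\]
and we divide by $P>0$.

(ii) Put $A=\|u\|^2+\|v\|^2$ and $b=2u^Tv$. The left side equals $\sum_{k\ge0}[(A+b)^k+(A-b)^k]/(2k)!$, a series in $b^2$ with nonnegative coefficients. Raising $|b|$ to $2\|u\|\|v\|$ turns it into $\cosh(\|u\|+\|v\|)+\cosh(\|u\|-\|v\|)$, which is the right side.
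\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a client $j$ and $t>0$, and let $z,z_1,z_2,\dots$ be independent with law $P_j$. All functions are on $\W$. We identify a vector $u$ with the function $w\mapsto u^Tw$, so that $\Psi(u)=e^{\|u\|}$. Define
\[
\Delta_z=t\big(F_j-f(\cdot\,;z)\big),\qquad
\phi_z=2t\big(f(\cdot\,;z)-\mu(0)\big),\qquad
v_z=2t(L+|y|)\,x.
\]

\noindent\textbf{Step 1: replacing one sample.}
The map $s\mapsto\mu(s)-\mu(0)-ys$ vanishes at $0$ and is $(L+|y|)$-Lipschitz on $[-1,1]$. So Lemma~\ref{lem}(i) applies to $\phi=\phi_z$ and $\ell=v_z$. For any fixed bounded $a$, the function $a+\Delta_z$ is the midpoint of $a+\E\phi_z$ and $a-\phi_z$. Also $\Psi(a+\E\phi_z)\le\E\Psi(a+\phi_z)$, by Jensen's inequality at each $w$. Convexity of $\Psi$ and the lemma now give
\begin{equation}\label{eq:replace}
\E\Psi(a+\Delta_z)\le\tfrac12\E\big[\Psi(a+\phi_z)+\Psi(a-\phi_z)\big]
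\le\tfrac12\E\big[\Psi(a+v_z)+\Psi(a-v_z)\big].
\end{equation}

\noindent\textbf{Step 2: the induction.}
Put $S_n=\Delta_{z_1}+\dots+\Delta_{z_n}$ and $\kappa=\E\cosh\|v_z\|$. We claim that
\begin{equation}\label{eq:induct}
\E\Psi(u+S_n)\le2\kappa^n\cosh\|u\|\qquad\text{for all }u\in\R^d.
\end{equation}
For $n=0$ this says $e^{\|u\|}\le2\cosh\|u\|$. For $n\ge1$,
\begin{align*}
\E\Psi(u+S_n)
&\le\tfrac12\sum_\pm\E\Psi(u\pm v_{z_n}+S_{n-1})&&\text{by \eqref{eq:replace}, given }z_1,\dots,z_{n-1},\\
&\le\kappa^{n-1}\sum_\pm\E\cosh\|u\pm v_{z_n}\|&&\text{by induction, given }z_n,\\
&\le2\kappa^n\cosh\|u\|&&\text{by Lemma~\ref{lem}(ii).}
\end{align*}

Take $u=0$ and $n=N_j$ in \eqref{eq:induct}. Assumption~\ref{as} gives $\kappa\le e^{2G^2t^2}$. For $s>0$, Markov's inequality with $t=s/(4G^2)$ yields
\[
\Prob\Big(\sup_{\W}(F_j-f_j)>s\Big)\le2e^{2nG^2t^2-nts}=2e^{-ns^2/(8G^2)}.
\]
Setting the right side equal to $\delta/N$ and summing over the clients proves \eqref{eq:main}. If $N/\delta\ge2$, then $\log(2N/\delta)\le2\log(N/\delta)$. Averaging \eqref{eq:main} with weights $\lambda_j$ and maximizing over $\lambda$ gives \eqref{eq:target} with $B=4G$ and without the nonnegative terms containing $H_k$. The value $B=8L$ comes from $G=2L$, shown in Section~\ref{sec:guarantee}.\qed

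\subsection{Extension to Bounded Predictions}\label{app:ext}
We use the bounded differences inequality in the following form \cite{mcd}, \cite[proof of Theorem~6.2]{blm}. If a function $T$ of $n$ independent variables changes by at most $c$ when any one of them changes, then $\E e^{s(T-\E T)}\le e^{ns^2c^2/8}$ for all $s>0$.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Fix a client $j$ with $n=N_j$ samples $(x_i,y_i)$, and a nonempty nonrandom set $\mathcal U\subset\mathcal V$. Let $\varepsilon_i$ be independent uniform signs, and put $\xi=\sum_i\varepsilon_ix_i$ and $T=\sup_{w\in\mathcal U}w^T\xi$. The proof of \eqref{eq:replace} works for functions on $\mathcal U$, with $v_z=2tGx$. Apply it to each sample in turn, and then apply bounded differences to the pairs $(\varepsilon_i,x_i)$ with $c=2R$:
\[
\E e^{tn\sup_{\mathcal U}(F_j-f_j)}\le\E e^{2tGT}\le e^{2tG\,\E T+2nt^2G^2R^2}.
\]
By Markov's inequality with the optimal $t$, with probability at least $1-\delta'$,
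\begin{equation}\label{eq:general}
\sup_{\mathcal U}(F_j-f_j)\le\frac{2G}{n}\Big(\E T+R\sqrt{2n\log(1/\delta')}\Big).
\end{equation}

(a) Take $\mathcal U=\mathcal V$. Let $X$ be the matrix with rows $x_i^T$ and let $\Pi$ be the orthogonal projection onto its column space. Then $w^T\xi=(\Pi\varepsilon)^TXw\le R\sqrt n\,\|\Pi\varepsilon\|$, and
\[
\E\|\Pi\varepsilon\|^2=\E\rank\hat\Sigma_j=\E\tr(\hat\Sigma_j^\dagger\hat\Sigma_j)\le H_j.
\]
So $\E T\le R\sqrt{nH_j}$. Use \eqref{eq:general} with $\delta'=\delta/N$ for each client.

(b) A linear function on $\Lambda$ is minimized at a vertex. Hence $\mathcal V\cap\bar\W_r$ is the union of the $N$ sets $\mathcal U_k=\{w\in\mathcal V:w^T\Sigma_kw\le r\}$. Take a nonempty $\mathcal U=\mathcal U_k$, and let $A=(1-\eta)\Sigma_k+\eta\Sigma_j$ with $0<\eta<1$. The range of $A$ contains that of $\Sigma_j$, so it contains $\xi$ almost surely. Also $w^TAw\le r+\eta R^2$ on $\mathcal U_k$. By Cauchy--Schwarz,
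\[
\E T^2\le(r+\eta R^2)\,\E[\xi^TA^\dagger\xi]=(r+\eta R^2)\,n\tr(A^\dagger\Sigma_j)\le(r+\eta R^2)\,n\bar H_j.
\]
Letting $\eta\to0$ gives $\E T\le\sqrt{rn\bar H_j}$. Use \eqref{eq:general} with $\delta'=\delta/N^2$ for each pair $(j,k)$, and note that $\log(N^2/\delta)\le2\log(N/\delta)$.
\end{proof}

\end{document}
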